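# Manifold Embeddings with Restricted Isometry Order Below the Manifold Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—A matrix with the Restricted Isometry Property (RIP) embeds a $K$-dimensional manifold once its column signs are randomized. Existing guarantees need an RIP order at least proportional to $K$. We ask whether a smaller order can suffice. For two-sided preservation of distances it cannot, whatever the manifold. For the lower distance bound, which governs recovery from noisy measurements, it can. If the chords of the manifold are spread over $n$ coordinates, and $n$ exceeds a suitable power of the other parameters, then every RIP matrix of order about $(h+K\log\log n)/\log n$ works, where $h$ is the logarithm of a normalized volume. We show that this order is optimal. The iterated logarithm is caused by curvature and disappears for subspaces. For a fixed smooth family of continuous-time signals, sampled finely enough, the required order does not depend on the family at all.**

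***Index Terms*—Manifold Embedding, Restricted Isometry Property, Random Signs, Lower Tail Estimates**

## I. Introduction

Many signal families are described by a few continuous parameters and so form low-dimensional manifolds in $\mathbb R^N$. Random projections nearly preserve distances on such manifolds [1], but dense random matrices are costly to store and to realize in hardware. Yap, Wakin, and Rozell [2], [3] showed that any matrix $\Phi$ with the Restricted Isometry Property (RIP) can be used instead, after multiplication by a diagonal matrix $D$ of random signs. For a manifold of dimension $K$, the RIP order they require grows like $K\log N$.

It is natural to regard order $K$ as the limit of this approach, since the manifold might contain a piece of a coordinate subspace. But the chords of a finely sampled smooth family are far from sparse. Moreover, an RIP matrix of order $S$ must have on the order of $S\log(N/S)$ rows, so it has room for many more than $S$ dimensions. Does the RIP alone force a matrix to make use of that room?

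We show that the answer differs for the two sides of the embedding inequality. One badly placed row can stretch every manifold whose dimension is much larger than $S$. In contrast, no RIP matrix appreciably contracts a manifold with spread chords until the complexity of the manifold exceeds $S$ by a logarithmic factor. We determine this threshold up to absolute constants. The main tool is a spectral estimate for arbitrary RIP matrices.

Section II fixes terminology and reviews earlier work. Section III presents the results, Section IV proves the embedding guarantees, and Section V lists remaining questions. The appendices contain the spectral estimate and the matching counterexample.

## II. Background

Throughout, $C$ and $c$ are positive absolute constants that may change between occurrences, and $\|\cdot\|$ is the Euclidean or operator norm.

### A. RIP and Random Signs

**Definition II.1.** *A matrix $\Phi\in\mathbb R^{M\times N}$ satisfies RIP-$(S,\delta)$ if $\big|\|\Phi x\|^2-\|x\|^2\big|\le\delta\|x\|^2$ whenever $x$ has at most $S$ nonzero entries.*

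Such matrices exist whenever $M\ge C\delta^{-2}S\log(eN/S)$ [4, Ch. 9]. We write $\xi$ for a vector of independent uniform signs and $D=\operatorname{diag}(\xi)$. The following result is due to Krahmer and Ward.

**Theorem II.1.** [5, Thm. 3.1] *Let $E\subset\mathbb R^N$ be finite and $0<\epsilon,\rho<1$. If $\Phi$ satisfies RIP-$(k,\epsilon/4)$ with $k\ge40\log(4|E|/\rho)$, then with probability at least $1-\rho$, every $x\in E$ satisfies $\big|\|\Phi Dx\|^2-\|x\|^2\big|\le\epsilon\|x\|^2$.*

We also use the Hanson–Wright inequality [6]: for symmetric $Q$,

$$\mathbb P\{|\xi^TQ\xi-\operatorname{tr}Q|>t\}\le2\exp\left(-c\min\left\{\frac{t^2}{\operatorname{tr}Q^2},\frac t{\|Q\|}\right\}\right).\tag{1}$$

### B. Manifold Characteristics

By a *$K$-manifold* we mean a compact smooth $K$-dimensional submanifold $\mathcal M\subset\mathbb R^N$ without boundary, where $K\ge1$. Let $V$ be its volume and $\tau$ its reach, so that $1/\tau$ is its condition number. With $\omega_K$ the volume of the unit ball of $\mathbb R^K$, put

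$$h=\log\max\left\{1,\frac V{\omega_K\tau^K}\right\},\qquad U(\mathcal M)=\left\{\frac{x-y}{\|x-y\|}:x,y\in\mathcal M,\ x\ne y\right\}.$$

We need three standard facts.

- **(G1)** The reach is the largest $\tau$ such that $\operatorname{dist}(y-x,\mathrm{Tan}_x)\le\|y-x\|^2/(2\tau)$ for all $x,y\in\mathcal M$ [7, Thm. 4.18].
- **(G2)** Unit-speed geodesics have acceleration at most $1/\tau$ [8, Prop. 6.1].
- **(G3)** A ball of radius $a\le\tau/4$ centered on $\mathcal M$ meets $\mathcal M$ in volume at least $\omega_K(a/2)^K$ [8, Lem. 5.3].

Unlike $h$ and $K$, the next quantity depends on the coordinate system.

**Definition II.2.** *The* spread energy *of a unit vector $u$ at level $n$ is*

$$\mathcal E_n(u)=\sum_i\min\{u_i^2,1/n\}.$$

Thus $\mathcal E_n(u)=1$ if $\|u\|_\infty^2\le1/n$. In general, $\mathcal E_n(u)$ is at least the squared distance from $u$ to the vectors with at most $n$ nonzero entries.

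### C. Related Work

The closest results are [2], [3], and [5]. Oymak, Recht, and Soltanolkotabi [9] and Mendelson [10] extended Theorem II.1 to arbitrary sets, using Gaussian width and a multiscale RIP. Iwen, Schmidt, and Tavakoli [11] combined [9] with width bounds for manifolds that do not involve $N$. These guarantees are two-sided. To give distortion $O(\delta)$ on a $K$-manifold, they all require conditioning $O(\delta)$ at an order proportional to $K$ or larger.

Spread vectors are known to help particular random constructions [12], [13], [14], and lower bounds on random quadratic forms often need weaker hypotheses than upper bounds [15]. Here the matrix is arbitrary, only its RIP is known, and the signs are the only randomness.

Our spectral estimate, Lemma IV.3, gains a logarithmic factor over the norm bounds of [5, Prop. 5.4] by discarding a small part of the trace. It may be viewed as a robust counterpart of lower bounds on the rank of RIP matrices [16], [17]. Its proof borrows the convexity argument of Kővári, Sós, and Turán [18] and the tensor-power argument of Welch [19] (see also Alon [20]). Chaining over chord directions comes from [21], [22], and the random rounding used for subspaces comes from Livshyts [23].

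## III. Main Result

We work with parameters satisfying

$$0<\delta\le\tfrac12,\qquad S\ge\max\{2,\log(1/\delta)\},\qquad L\ge2,\qquad n=\delta^{-2}Se^L,\tag{2}$$

where $S$ is an integer. The number $L=\log(\delta^2n/S)$ is the factor that will be gained.

**Theorem III.1.** *Assume (2), let $\Phi$ satisfy RIP-$(S,\delta)$, and let $\mathcal M$ be a $K$-manifold. If $0<\rho<1$ and*

$$S\ge\frac{h+K\log L+\log(1/\rho)}{L},\tag{3}$$

*then with probability at least $1-\rho$, every $u\in U(\mathcal M)$ satisfies*

$$\mathcal E_n(u)-C\delta\le\|\Phi Du\|^2\le1+C\delta L.\tag{4}$$

The upper bound follows from Theorem II.1 by routine chaining. That argument gives only $1-C\delta L$ as a lower bound, which is vacuous for large $L$. The content of (4) is that the loss on spread chords does not grow with $L$.

The lower bound is the one needed for recovery. If $\|\Phi Du\|^2\ge\alpha>0$ on $U(\mathcal M)$, then least squares over $\mathcal M$ recovers any $x\in\mathcal M$ from $\Phi Dx+e$ with error at most $2\|e\|/\sqrt\alpha$.

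For linear models the factor $\log L$ can be dropped.

**Theorem III.2.** *Assume (2) and let $\Phi$ satisfy RIP-$(S,\delta)$. Let $\mathcal X$ be a $K$-dimensional subspace whose unit vectors satisfy $\mathcal E_n(u)\ge1-\delta$. If $S\ge K/L$, then with probability at least $1-2e^{-S}$, all these unit vectors satisfy $\|\Phi Du\|^2\ge1-C\delta$.*

For curved models both geometric terms in (3) are necessary.

**Theorem III.3.** *Assume (2) and $L\ge\log(1/\delta)$. Let $1\le t\le1/(2\delta)$, $K\ge2$, and $R\ge1$ satisfy*

$$K\log(RL)\ge Ct^2SL.$$

*For some $N$ there are an RIP-$(S,\delta)$ matrix $\Phi$ and a $K$-manifold $\mathcal M\subset\mathbb R^N$, with $h\le K\log(CR)$ and $\mathcal E_n\equiv1$ on $U(\mathcal M)$, such that*

$$\mathbb P\Big\{\inf_{u\in U(\mathcal M)}\|\Phi Du\|^2\le1-t\delta\Big\}\ge\frac34.$$

A loss of $O(\delta)$ therefore cannot be guaranteed if (3) is relaxed by an unbounded factor. In particular, manifolds with $h=O(K)$ can fail at dimension proportional to $SL/\log L$, while subspaces are safe up to dimension $SL$.

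The upper distance bound admits no comparable gain, however spread the chords are.

**Proposition III.1.** *For all $S,\delta,N$ there is an RIP-$(S,\delta)$ matrix $\Phi$ such that, for every $K$-manifold $\mathcal M\subset\mathbb R^N$, with probability at least $1-8/K$,*

$$\sup_{u\in U(\mathcal M)}\|\Phi Du\|^2\ge1+\frac{\delta K}{2S}.$$

*Proof:* Append the row $\sqrt{\delta/S}\,(1,\dots,1)$ to the identity. The RIP follows from Cauchy–Schwarz, and $\|\Phi Du\|^2=1+(\delta/S)\langle\xi,u\rangle^2$. Let $P$ project onto a tangent space. Its unit vectors lie in the closure of $U(\mathcal M)$, so the supremum is at least $1+(\delta/S)\|P\xi\|^2$. Since $\|P\xi\|^2$ has mean $K$ and variance at most $2K$, Chebyshev's inequality gives the claim. ∎

Two consequences of Theorem III.1 illustrate its range.

**Corollary III.1** (Finely sampled families)**.** *Let $\mathcal F$ be a compact smooth $K$-dimensional submanifold of $L^2[0,1]$ without boundary. Let $P_N$ record the inner products with the normalized indicators of $N$ equal subintervals. Fix $0<\delta\le1/2$ and $0<\rho<1$, and put $S=\lceil\max\{2,\log(1/\delta)\}\rceil$. For all $N\ge N_0(\mathcal F,\delta,\rho)$ and every RIP-$(S,\delta)$ matrix $\Phi$ with $N$ columns, with probability at least $1-\rho$,*

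$$\|\Phi Du\|^2\ge1-C\delta\quad\text{for all }u\in U(P_N\mathcal F).$$

*Proof:* The chord directions and unit tangent vectors of $\mathcal F$ form a compact subset of $L^2$. Uniformly on this set, $\|P_Nv\|\to1$ and $\|P_Nv\|_\infty\to0$. Hence, for large $N$, the contraction $P_N$ shrinks no chord or tangent vector by more than half, and $P_N\mathcal F$ is a $K$-manifold of bounded volume.

Taylor's theorem and compactness give $\operatorname{dist}(y-x,\mathrm{Tan}_x)\le C_{\mathcal F}\|y-x\|^2$ on $\mathcal F$. This passes to $P_N\mathcal F$ with constant $4C_{\mathcal F}$, so $h$ stays bounded by (G1). Choose $L$ independent of $N$ so that (3) holds. Then $n$ is fixed, and $\mathcal E_n\equiv1$ on $U(P_N\mathcal F)$ for large $N$. ∎

**Corollary III.2** (Measurement counts)**.** *Let $0<\delta\le1/2$ and $N\ge e^8$, and suppose $\|u\|_\infty\le N^{-1/4}$ on $U(\mathcal M)$. Put $H=h+K\log\log N+\log(1/\rho)$, and assume $\log(e/\delta)\log N\le H\le\delta^2N^{1/4}$. If $\Phi$ satisfies RIP-$(\lceil4H/\log N\rceil,\delta)$, then $\|\Phi Du\|^2\ge1-C\delta$ on $U(\mathcal M)$ with probability at least $1-\rho$.*

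To see this, take $L=\frac14\log N$, so that $S\le H$ and $n\le\sqrt N$. Any RIP construction with $O(\delta^{-2}S\log N)$ rows thus needs only $O(\delta^{-2}H)$ measurements. DeVore's deterministic matrices [24], which have $O(\delta^{-2}S^2\log^2N)$ rows, need $O(\delta^{-2}H^2)$. In both cases the logarithms paid for the RIP are recovered.

## IV. Proof of Main Result

Assume (2) and let $\Phi$ satisfy RIP-$(S,\delta)$. Denote its columns by $\phi_i$, and set

$$A=\Phi^T\Phi-I,\qquad Z(x)=\langle Dx,ADx\rangle,\qquad s=\lfloor S/2\rfloor\ge S/3.$$

Split an index set $J$ into pieces of size at most $s$. Every resulting block of the principal submatrix $A_{JJ}$ has norm at most $\delta$. Therefore

$$\|A_{JJ}\|\le\delta\lceil|J|/s\rceil\le\delta(1+3|J|/S).\tag{5}$$

We will prove a strong lower tail bound on a covering set at resolution $1/L$, and use weaker two-sided bounds at finer resolutions.

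### A. Covering Set

**Lemma IV.1.** *For $0<r\le1$, the set $U(\mathcal M)$ can be partitioned into at most $e^{2h}(C/r)^{4K}$ cells of diameter at most $r$.*

*Proof:* Rescale so that $\tau=1$ and put $a=r/20$. We use the inequality $\big\|z/\|z\|-z'/\|z'\|\big\|\le2\|z-z'\|/\|z\|$.

By (G1), the direction of a chord from $x$ of length less than $a/2$ is within $a/2$ of a unit vector $v\in\mathrm{Tan}_x$. By (G2), the geodesic $\gamma$ from $x$ with velocity $v$ satisfies $\|\gamma(a)-x-av\|\le a^2/2$. Thus every element of $U(\mathcal M)$ is within $2a$ of the direction of a chord of length at least $a/2$.

By (G3), a maximal $a^2$-separated subset of $\mathcal M$ has at most $e^h(4/a^2)^K$ points. Moving the endpoints of such a chord into this subset changes its direction by at most $8a$. Hence $e^{2h}(4/a^2)^{2K}$ balls of radius $10a$ cover $U(\mathcal M)$. ∎

### B. Estimates for Fixed Vectors

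**Lemma IV.2.** *For fixed $x,y$ and $p\ge1$, with probability at least $1-e^{-p}$,*

$$|\langle Dx,ADy\rangle|\le C\delta(1+p/S)\|x\|\|y\|.$$

*Proof:* Take $x,y$ to be unit vectors. Set $k=\lceil40(p+\log8)\rceil$, $\beta=\delta(1+3k/S)$, and $\theta=\min\{1,1/(8\beta)\}$. The matrix $I+\theta A$ is positive semidefinite, and its square root satisfies RIP-$(k,\theta\beta)$ by (5). Apply Theorem II.1 to this square root with $E=\{x+y,x-y\}$. It gives $|Z(x\pm y)|\le4\beta\|x\pm y\|^2$ with the required probability. Polarization yields $|\langle Dx,ADy\rangle|\le4\beta$. ∎

The logarithmic gain comes from the following deterministic statement.

**Lemma IV.3.** *Let $0\le w_i\le1/n$ and $\sum_iw_i\le1$, and put $\Gamma=\sum_iw_i\phi_i\phi_i^T$. There is a matrix $0\preceq\Gamma'\preceq\Gamma$ with*

$$\operatorname{tr}\Gamma'\ge\sum_iw_i-C\delta,\qquad\|\Gamma'\|\le\frac{C\delta}{SL},\qquad\operatorname{tr}(\Gamma'^2)\le\frac{C\delta^2}{SL}.$$

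*Proof:* See Appendix A. ∎

**Lemma IV.4.** *For every unit vector $u$ and every $t\ge1$,*

$$\mathbb P\{\|\Phi Du\|^2<\mathcal E_n(u)-Ct\delta\}\le e^{-tSL}.$$

*Proof:* Apply Lemma IV.3 with $w_i=\min\{u_i^2,1/n\}$. The matrix $F=\Phi\operatorname{diag}(u)$ satisfies $FF^T\succeq\Gamma'$. By Weyl monotonicity, we can lower the eigenvalues of $F^TF$, keeping its eigenvectors, to obtain $0\preceq Q\preceq F^TF$ with the same nonzero eigenvalues as $\Gamma'$. Then $\|\Phi Du\|^2=\|F\xi\|^2\ge\xi^TQ\xi$. Now apply (1) with deviation a sufficiently large constant multiple of $t\delta$. ∎

### C. Embedding Guarantee

*Proof of Theorem III.1:* For $j\ge0$, partition $U(\mathcal M)$ by Lemma IV.1 with $r_j=2^{-j}/L$. Choose a representative in each nonempty cell. Let $T_j$ be the set of representatives and $\pi_j(u)$ the representative of the cell containing $u$. For $j=0$, choose them to nearly maximize $\mathcal E_n$, so that

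$$\mathcal E_n(\pi_0(u))\ge\mathcal E_n(u)-\delta.\tag{6}$$

By (3), $\log|T_j|\le C(j+1)SL$ and $\log(1/\rho)\le SL$. Apply Lemma IV.4 with $t=C$ and Lemma IV.2 with $p=CSL$. A union bound shows that, except with probability $2\rho/3$,

$$\mathcal E_n(x)-C\delta\le1+Z(x)\le1+C\delta L\quad\text{for all }x\in T_0.\tag{7}$$

Next, $Z(x)-Z(y)=\langle D(x-y),AD(x+y)\rangle$. Apply Lemma IV.2 to this expression for every $(x,y)\in T_j\times T_{j+1}$, with

$$p_j=\log(|T_j||T_{j+1}|)+\log(1/\rho)+j+2\le C(j+1)SL.$$

The total failure probability is at most $\sum_{j\ge0}\rho e^{-j-2}<\rho/3$. Outside this event, for all $u$ and $j$,

$$|Z(\pi_{j+1}(u))-Z(\pi_j(u))|\le C\delta(j+1)Lr_j=C\delta(j+1)2^{-j}.$$

Since $\pi_j(u)\to u$, summation gives $|Z(u)-Z(\pi_0(u))|\le C\delta$. Together with (6) and (7), this proves (4). ∎

*Proof of Theorem III.2:* Let $v_1,\dots,v_K$ be an orthonormal basis of $\mathcal X$. Let $\Lambda$ consist of the vectors of norm at most $2$ in $\mathcal X$ whose coordinates in this basis lie in $K^{-1/2}\mathbb Z$. A volume comparison gives $|\Lambda|\le C^K$. By Lemma IV.4, $Z\ge-C\delta$ on $\Lambda$ except with probability $e^{-SL}$.

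Integrating Lemma IV.2 gives $(\mathbb E|Z(v_k)|^S)^{1/S}\le C\delta$. By Minkowski's and Markov's inequalities, $K^{-1}\sum_k|Z(v_k)|\le C\delta$ except with probability $e^{-S}$.

Fix $D$ with both properties and a unit vector $u\in\mathcal X$. Round its coordinates independently and without bias to adjacent points of $K^{-1/2}\mathbb Z$. The result $\tilde u$ lies in $\Lambda$, and each coordinate has variance at most $1/(4K)$. Averaging over the rounding gives

$$-C\delta\le\mathbb EZ(\tilde u)\le Z(u)+\frac1{4K}\sum_k|Z(v_k)|,$$

so $Z(u)\ge-C\delta$. ∎

## V. Conclusions and Future Work

On manifolds with spread chords, a randomly signed RIP matrix controls contraction up to a complexity logarithmically larger than the complexity at which it controls expansion. The threshold is $SL\asymp h+K\log L$, and it permits an RIP order far below the dimension.

Two questions remain. The assumption $S\ge\log(1/\delta)$ is used only when $L>4S$, and we do not know the correct dependence on $\delta$ without it. Also, the example behind Theorem III.3 has ambient dimension exponential in $SL$. We have not determined whether the term $K\log L$ is still necessary when $N$ is close to $n$.

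## Appendix A: Proof of Lemma IV.3

**Step 1: removing a few directions.** Put $d=\lceil L/4\rceil$, so that $5^d\le5e^{L/2}$. After adding zero rows, we may assume $M\ge d$. Let $P$ project onto the span of $d$ leading eigenvectors of $\Gamma$. Let $\mathcal N$ be a $1/2$-net of the unit sphere of this span, with $|\mathcal N|\le5^d$.

By (5), any $\lceil S/\delta\rceil$ or fewer columns of $\Phi$ form a matrix of squared norm at most $6$. For $\theta\in\mathcal N$, the set $J_\theta=\{i:\langle\phi_i,\theta\rangle^2>6\delta/S\}$ therefore satisfies

$$|J_\theta|\le S/\delta,\qquad\sum_{i\in J_\theta}\langle\phi_i,\theta\rangle^2\le6.$$

Let $\mathcal B=\bigcup_\theta J_\theta$. Since $\|P\phi_i\|\le2\max_\theta|\langle\phi_i,\theta\rangle|$,

$$\|P\phi_i\|^2\le24\delta/S\quad(i\notin\mathcal B),\qquad\sum_{i\in\mathcal B}\|P\phi_i\|^2\le24\cdot5^d.\tag{8}$$

Using $w_i\le1/n$, we obtain $\operatorname{tr}(P\Gamma)\le C\delta/S$ and $\sum_{i\in\mathcal B}w_i\le5\delta$.

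Set $\psi_i=(I-P)\phi_i$ for $i\notin\mathcal B$ and $\psi_i=0$ otherwise. Define $\Gamma'=\sum_iw_i\psi_i\psi_i^T$. Because $P$ commutes with $\Gamma$, we have $\Gamma'\preceq(I-P)\Gamma(I-P)\preceq\Gamma$. Furthermore,

$$\|\Gamma'\|\le\frac{\operatorname{tr}(P\Gamma)}d\le\frac{C\delta}{SL},\qquad\operatorname{tr}\Gamma'\ge\operatorname{tr}\Gamma-\operatorname{tr}(P\Gamma)-2\sum_{i\in\mathcal B}w_i\ge\sum_iw_i-C\delta.$$

It remains to bound $\sigma^2=\operatorname{tr}(\Gamma'^2)$.

**Step 2: random sums of Gram entries.** Let $B_{ij}=\langle\psi_i,\psi_j\rangle$ for $i\ne j$, and $B_{ii}=0$. For distinct $i,j\notin\mathcal B$, we have $B_{ij}=A_{ij}-\langle P\phi_i,P\phi_j\rangle$. Deleting a diagonal at most doubles the operator norm. By (8), every principal submatrix of $B$ of size at most $S$ thus has norm at most $\Delta=50\delta$. In particular:

(∗) If $a$ has at most $s$ nonzero entries, then any $s$ or fewer entries of $Ba$ have sum of squares at most $\Delta^2\|a\|^2$.

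Add an index $0$ with $w_0=1-\sum_iw_i$, setting $\psi_0=0$ and $B_{0j}=B_{j0}=0$. Write $e_i$ for the standard basis vectors and $e_0=0$. Take independent indices $X_0,\dots,X_s$ with law $w$, and independent uniform signs $\varepsilon_k$. For $m\le s$, put

$$a_m=\sum_{k=1}^m\varepsilon_ke_{X_k},\qquad Y_m=\frac{\|a_m\|^2}s,\qquad W_m=\sum_{k=1}^m\varepsilon_kB_{X_0X_k}=(Ba_m)_{X_0}.$$

Let $\nu_k$ count the $l\in\{1,\dots,s\}\setminus\{k\}$ with $X_l=X_k\ne0$. Then $Y_m\le s^{-1}\sum_{k=1}^s(1+\nu_k)$, and $\nu_k$ is dominated by a binomial variable with parameters $s$ and $1/n$. By Jensen's inequality,

$$\mathbb EY_m^L\le\mathbb Ee^{L\nu_1}\le\exp(se^L/n)\le2.$$

By (∗), fewer than $s$ entries of $Ba_m$ exceed $\Delta\sqrt{Y_m}$ in magnitude, and their sum of squares is at most $\Delta^2\|a_m\|^2$. If $|W_m|>3\Delta$, then either $X_0$ indexes one of these entries or $Y_m>9$. Since $\mathbb E\|a_m\|^2\le m$, this gives

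$$\mathbb P\{|W_m|>3\Delta\}\le s/n+2\cdot9^{-L}\le e^{-L},\tag{9}$$

$$\mathbb E\big[W_m^2\mathbf 1_{\{|W_m|>3\Delta\}}\big]\le\Delta^2(m/n+18\cdot9^{-L}).\tag{10}$$

Set $\ell=\min\{s,\lfloor L\rfloor\}$, $b=\lfloor s/\ell\rfloor$, and $W=W_b$. For an integer $1\le k\le\ell$, conditionally on $X_0$, the variable $W_{kb}$ is a sum of $k$ independent copies of $W$. Jensen's inequality and (9) give

$$\mathbb P\{W>3\Delta/k\}^k\le\mathbb E\big[\mathbb P\{W>3\Delta/k\mid X_0\}^k\big]\le\mathbb P\{W_{kb}>3\Delta\}\le e^{-L}.$$

For $3\Delta/\ell\le t\le3\Delta$, take $k=\lceil3\Delta/t\rceil$. By symmetry, $\mathbb P\{|W|>t\}\le2e^{-Lt/(6\Delta)}$. Integration yields, for every integer $q\ge1$,

$$\big(\mathbb E\min\{|W|,3\Delta\}^{2q}\big)^{1/(2q)}\le C\delta\left(\frac1\ell+\frac qL\right).\tag{11}$$

**Step 3: the case $L\le4S$.** Here $\ell\ge L/12$ and $b\ge S/(6L)$. By (10) and (11) with $q=1$,

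$$b\,\mathbb EB_{X_0X_1}^2=\mathbb EW^2\le C\delta^2(L^{-2}+b/n).$$

Restoring the diagonal terms and using $1/n\le\delta^2/(SL)$, we conclude that

$$\sigma^2=\mathbb E\langle\psi_{X_0},\psi_{X_1}\rangle^2\le\mathbb EB_{X_0X_1}^2+\frac4n\le\frac{C\delta^2}{SL}.$$

**Step 4: the case $L>4S$.** Now $\ell=s$, $b=1$, and $|W|=|B_{X_0X_1}|\le\Delta$. Take $q=\lfloor L/(4S)\rfloor\ge L/(8S)$. The assumption $S\ge\log(1/\delta)$ implies $e^{-2S}\le\delta/S$. The diagonal terms therefore satisfy

$$\sum_iw_i^2\|\psi_i\|^{4q}\le4^q/n\le4^qe^{-4Sq}\le(2\delta/S)^{2q}.$$

Together with (11), this gives

$$\mathbb E\langle\psi_{X_0},\psi_{X_1}\rangle^{2q}\le(C\delta/S)^{2q}.\tag{12}$$

If $\sigma^2\le q\|\Gamma'\|^2$, Step 1 finishes the proof. Otherwise, let $g,g'$ be independent $N(0,\Gamma')$ vectors, independent of the indices. Jensen's inequality gives

$$\mathbb E\langle\psi_{X_0},g\rangle^{2q}=(2q-1)!!\,\mathbb E(\psi_{X_0}^T\Gamma'\psi_{X_0})^q\ge(2q-1)!!\,\sigma^{2q}.$$

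Gaussian concentration gives $(\mathbb E(g^T\Gamma'g)^q)^{1/q}\le C(\sigma^2+q\|\Gamma'\|^2)$, so

$$\mathbb E\langle g,g'\rangle^{2q}\le(2q-1)!!\,(C\sigma^2)^q.$$

Apply Cauchy–Schwarz to the tensors $\mathbb E\psi_{X_0}^{\otimes2q}$ and $\mathbb Eg^{\otimes2q}$. Since $(2q-1)!!\ge(q/e)^q$,

$$\mathbb E\langle\psi_{X_0},\psi_{X_1}\rangle^{2q}\ge\frac{(\mathbb E\langle\psi_{X_0},g\rangle^{2q})^2}{\mathbb E\langle g,g'\rangle^{2q}}\ge(cq\sigma^2)^q.$$

Comparison with (12) yields $\sigma^2\le C\delta^2/(qS^2)\le C\delta^2/(SL)$. ∎

## Appendix B: Proof of Theorem III.3

We build a finite family of perturbations of norm $O(L^{-1/2})$, one of which nearly cancels the image of a fixed unit vector for most sign patterns. We then realize all of them as bumps on a sphere.

**Step 1: the matrix.** Put

$$\eta=\frac1{25t},\qquad\mu=\frac{\eta^2}S,\qquad\nu=\lceil C_0n\rceil,\qquad m=\lceil C_1\eta^{-2}SL\rceil.$$

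The absolute constant $C_0$ depends only on the bump function in Step 3, and $C_1$ is then taken sufficiently large. Since $L\ge\log(1/\delta)$, we have $\log(e\nu/S)\le CL$. Hence there is an $m\times\nu$ matrix $\Psi_0$ satisfying RIP-$(S,\eta)$. Let $\mathcal N$ be a $1/4$-net of the ball of radius $4$ in $\mathbb R^m$, contained in that ball, with $|\mathcal N|\le33^m$.

The coordinates of $\mathbb R^N$ consist of disjoint blocks of length $\nu$. There are $K+1$ base blocks, with normalized indicators $v_0,\dots,v_K$. For each $\theta\in\mathcal N$ there are also $m$ auxiliary blocks, with normalized indicators $v_{\theta,1},\dots,v_{\theta,m}$. Write $\theta(i)$ for the label of an auxiliary coordinate $i$.

Split $x=(x',x'')$, where $x'$ is the part on the block of $v_0$, and define

$$\Psi x=\Big(\Psi_0x'+\sqrt\mu\sum_{i\text{ auxiliary}}x_i\theta(i),\ x''\Big).$$

For an $S$-sparse unit vector $x$, the term containing the sum has norm at most $4\sqrt{\mu S}=4\eta$. Thus $|\|\Psi x\|-1|\le5\eta$, and $\Psi$ satisfies RIP-$(S,11\eta)$. Consequently,

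$$\Phi x=\big(\sqrt{1-2t\delta}\,x,\ \sqrt{2t\delta}\,\Psi x\big)$$

satisfies RIP-$(S,\delta)$. It suffices to find a chord direction $u$ with $\|\Psi Du\|^2\le1/2$.

**Step 2: the perturbations.** Let $\kappa=\mathbb E|\langle\xi,v_0\rangle|$. Khintchine's inequality gives $\kappa\ge1/\sqrt3$. Let $\mathcal Y$ consist of the vectors

$$y=\frac1{\kappa m\sqrt\mu}\sum_{l=1}^m\varepsilon_lv_{\theta,l},\qquad\theta\in\mathcal N,\quad\varepsilon\in\{-1,1\}^m.$$

Then $|\mathcal Y|\le66^m$. All these vectors have norm $r=1/(\kappa\sqrt{\mu m})\le L^{-1/2}/16$, and $\|y\|_\infty\le r/\sqrt\nu$.

Write $\Psi Dv_0=(z,0)$. Since $\mathbb E\|z\|^2\le2$, we have $\|z\|\le4$ with probability at least $7/8$. Condition on the base signs, assume $\|z\|\le4$, and choose $\theta\in\mathcal N$ with $\|z+\theta\|\le1/4$. Let $\varepsilon_l$ be the sign of $\langle\xi,v_{\theta,l}\rangle$, with either choice at zero. The resulting $y$ satisfies

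$$\Psi Dy=\big(\gamma\theta,(Dy)''\big),\qquad\gamma=\frac1{\kappa m}\sum_l|\langle\xi,v_{\theta,l}\rangle|.$$

The auxiliary signs are independent of $\theta$, so $\gamma$ has conditional mean $1$ and variance at most $3/m$. Hence $|\gamma-1|\le1/16$ with conditional probability at least $7/8$. Altogether, with probability at least $3/4$, some $y\in\mathcal Y$ satisfies

$$\|\Psi D(v_0+y)\|^2=\|z+\gamma\theta\|^2+r^2\le\tfrac14+r^2\le\tfrac12\|v_0+y\|^2.\tag{13}$$

**Step 3: the manifold.** Let $\mathbb S$ be the sphere of radius $R$ about the origin in $E=\operatorname{span}(v_0,\dots,v_K)$, and put $\alpha=\sqrt r\le L^{-1/4}/4$. The slice $\{p\in\mathbb S:\langle p,v_0\rangle=1/2\}$ projects onto a $(K-1)$-dimensional ball of radius at least $R/2$. By a volume comparison, it contains a $2\alpha$-separated set of size at least

$$\left(\frac R{4\alpha}\right)^{K-1}\ge(RL)^{K/8}\ge66^m.$$

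The last inequality is the hypothesis of the theorem. Assign a distinct point $p_y$ of this set to each $y\in\mathcal Y$.

Fix a smooth function $\chi:\mathbb R\to[0,1]$ with $\chi(0)=1$ that vanishes on $[1/2,\infty)$. For $p\in E$, define

$$f(p)=\sum_{y\in\mathcal Y}\chi\big(\|p-p_y\|^2/\alpha^2\big)\,y,\qquad F(p)=p+f(p),\qquad\mathcal M=F(\mathbb S).$$

Since $f$ takes values in $E^\perp$, the map $F$ is a smooth embedding that does not decrease distances. The bumps have disjoint supports and $r=\alpha^2$, so the first and second derivatives of $F$ have operator norm at most $C$.

*Volume and reach.* We have $V\le C^K\operatorname{vol}(\mathbb S)\le(CR)^K\omega_K$. For $p,p'\in\mathbb S$, the component of $p'-p$ normal to $\mathbb S$ at $p$ has norm $\|p'-p\|^2/(2R)$. Taylor's theorem therefore gives

$$\operatorname{dist}\big(F(p')-F(p),\mathrm{Tan}_{F(p)}\big)\le C\|p'-p\|^2\le C\|F(p')-F(p)\|^2.$$

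By (G1), $\tau\ge c$, and so $h\le K\log(CR)$.

*Spread.* Every $v\in E$ satisfies $\|v\|_\infty\le\|v\|/\sqrt\nu$. The derivative of $f$ along $v$ has maximum norm at most $C(r/\alpha)\|v\|/\sqrt\nu$. Integrating along segments in $E$ gives

$$\|F(p')-F(p)\|_\infty\le C\|F(p')-F(p)\|/\sqrt\nu,$$

with $C$ depending only on $\chi$. Taking $C_0\ge C^2$ ensures that $\mathcal E_n\equiv1$ on $U(\mathcal M)$.

*Chords.* The point $p_y-v_0$ lies on $\mathbb S$ at distance at least $1$ from every bump center. Hence $F(p_y)-F(p_y-v_0)=v_0+y$ is a chord of $\mathcal M$ for every $y\in\mathcal Y$. The theorem follows from (13). ∎
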